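# Failures Beyond Gradient-Based Learning: One Hidden Layer, Gaussian Inputs, Exact Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods fail on some very simple targets, such as the cosine of a linear function. The fault may lie with the method, since lattice reduction learns that target from exact labels. We show that one-hidden-layer ReLU networks admit no such remedy. Assuming the hardness of Learning With Errors, no polynomial-time algorithm learns them, even weakly, from standard Gaussian inputs and noiseless labels. This holds however many digits the learner reads, and even if every example comes with the gradient of the target. Without any assumption, learning the same networks requires exponentially many statistical queries or exponentially small tolerance. Earlier lower bounds needed label noise, a restricted kind of query, or a second hidden layer.

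## 1 Introduction

When training fails, we would like to know whether another algorithm would have succeeded. Shalev-Shwartz, Shamir and Shammah [19] collected simple problems on which gradient-based learning fails. In their first family, parities and linear-periodic functions, the gradient of the objective barely depends on the target. Yet Gaussian elimination learns parities, and lattice reduction learns the cosine of a linear function [22]. Both algorithms exploit the fact that the labels are exact.

We consider the basic benchmark in the theory of learning neural networks: the target has one hidden layer, the inputs are standard Gaussian, and there is no noise. To our knowledge, it has remained open whether some polynomial-time algorithm learns all such targets. We rule this out under a standard cryptographic assumption.

In Section 2 we state this result, together with an unconditional variance bound that holds for every loss function, and we compare both with earlier work. The main obstacle is that an exact label of a piecewise linear function can reveal the whole linear piece at that point, including its gradient. This gradient is a combination of the weight vectors that we wish to hide.

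In Section 3 we hide the gradient. We add up linear-periodic functions of slowly decreasing amplitudes, so that each is concealed by the smaller ones. An exponentially small amount of noise, with the right covariance, then conceals the entire sum.

In Section 4 we let the network produce this noise by itself. Pairs of almost identical neurons act as flat activations, and use the input to select tiny pseudorandom linear functions.

## 2 Learning from Exact Labels

### 2.1 Setup

The target is a network
$$f(x)=\sum_{i=1}^k v_i\,[\langle w_i,x\rangle+b_i]_+ .$$
The learner receives independent examples $(x,f(x))$ with $x\sim N(0,I_d)$, and may read as many digits of them as its running time allows. Its running time includes the time to evaluate its hypothesis $h$.

A learner has *advantage* $\gamma$ on a distribution over targets if, with probability at least $\gamma$,
$$\mathbb E_x\,(h(x)-f(x))^2\le \mathbb E_x\, f(x)^2-\gamma .$$
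Thus it only has to improve slightly on the zero predictor.

A statistical query (SQ) learner [12] sees no examples. It submits measurable functions $Q(x,y)\in[-1,1]$, and receives $\mathbb E_x\,Q(x,f(x))$ up to an adversarial error, called the tolerance.

Our computational assumption concerns Learning With Errors (LWE) with a binary secret. Fix a modulus $q\le 2^d$ and a distribution of integer errors $e$. The task is to distinguish uniform samples in $\mathbb Z_q^d\times\mathbb Z_q$ from samples $(a,\langle a,s\rangle+e)$, where $a$ is uniform and the secret $s\in\{\pm1\}^d$ is drawn once, uniformly. The problem has *noise rate* $\beta$ if $|e|+d+1\le\beta q$ always holds.

**Assumption 1.** For every constant $C$, there are a modulus and an error distribution of noise rate $d^{-C}$ for which every polynomial-size circuit has distinguishing advantage $d^{-\omega(1)}$.

By [18, 3, 14], Assumption 1 holds unless polynomial-size quantum circuits can approximate the length of the shortest vector of every lattice within some polynomial factor.

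### 2.2 Analysis

Sections 3 and 4 construct, for every large $d$, a distribution $\mathcal H_d$ over networks with $\mathrm{poly}(d)$ neurons. All their parameters are multiples of $2^{-16d}$ and have magnitude at most $\mathrm{poly}(d)$. Our first theorem bounds the variance studied in [19].

**Theorem 1.** *There is a constant $c>0$ such that the following hold for $f\sim\mathcal H_d$.*

1. *With probability at least $1-2^{-cd}$, we have $\mathbb E_x f(x)^2\in[1/2,5]$.*
2. *For every measurable $Q$ with values in the unit ball of a Euclidean space,*
$$\mathbb E_f\,\big\|\mathbb E_x\, Q(x,f(x))-\mathbb E_{f'}\mathbb E_x\,Q(x,f'(x))\big\|^2\le 2^{-cd}.$$
3. *No SQ learner with $2^{cd}$ queries of tolerance $2^{-cd}$ has advantage $2^{-cd}$.*

The proof is given in Appendix A.3. Taking $Q$ proportional to $\nabla_{\mathbf w}\ell(p_{\mathbf w}(x),y)$, we see that the gradient is uninformative for every predictor $p_{\mathbf w}$ and every loss $\ell$ with bounded per-example gradients. No regularity in the label is required.

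Gaussian elimination and lattice reduction are not SQ algorithms. The next theorem, our main result, covers them too.

**Theorem 2.** *Under Assumption 1, no polynomial-time learner has advantage $1/\mathrm{poly}(d)$ on $\mathcal H_d$, even if every example includes $\nabla f(x)$.*

*More precisely, a learner with running time $T$ and advantage $\gamma$ yields a circuit of size $\mathrm{poly}(d,T,1/\gamma)$ for LWE of noise rate $\beta$, whose distinguishing advantage is at least*
$$\frac{\gamma}{\mathrm{poly}(d)}-\mathrm{poly}(d,T,1/\gamma)\,\big(\beta+2^{-\Omega(d)}\big).$$

The proof is given in Appendix A.4. By adding irrelevant coordinates, we obtain hardness in dimension $D$ with only $D^{\delta}$ neurons, for any fixed $\delta>0$.

Suppose further that, for some $\delta>0$, circuits of size $2^{d^\delta}$ cannot solve LWE of noise rate $2^{-d^\delta}$ with advantage $2^{-d^\delta}$. Then learning $k$ neurons takes time $2^{k^{\Omega(1)}}$. In particular, $\mathrm{polylog}(D)$ neurons already defeat every $\mathrm{poly}(D)$-time learner.

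Earlier lower bounds for Gaussian inputs are of three kinds.

- **Restricted queries.** The bounds in [19, 20, 8, 10] concern particular losses or correlational queries. Those in [21, 23] need queries that are correlational or Lipschitz in the label.
- **Noisy labels.** Song, Zadik and Bruna [22], and Li, Zadik and Zampetakis [13], prove cryptographic hardness with one hidden layer, building on continuous LWE [4]. Their labels are noisy. The lattice algorithm of [22] shows that this matters: it learns a cosine neuron once the noise is small enough.
- **More layers.** Daniely and Vardi [7] prove hardness without noise for deeper networks. Chen, Gollakota, Klivans and Meka [5] reduce the depth to two hidden layers, and prove both cryptographic and general SQ lower bounds. Theirs is the closest work to ours, and it leaves the case of one hidden layer open.

Two further facts limit what a hard family can look like. Vempala and Wilmes [23] observed that a finite class of functions that pairwise disagree almost everywhere can be learned with few statistical queries. Our networks escape this observation because their linear pieces lie on a common grid. Also, one-hidden-layer networks are efficiently learnable when the learner may choose the inputs [6]. Hence a reduction must produce exact labels at random points without being able to evaluate the target at chosen ones.

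## 3 Hiding the Gradient

Let $f(x)=\phi(\langle w,x\rangle)$, with $\phi$ periodic. Its gradient is a multiple of $w$, so it reveals $w$ at once. For a sum of many such functions, the moments of the gradient may still reveal the weights, as in the attack of Nguyen and Regev [16] on lattice signatures.

We borrow the defense used there, which is to make the coefficients Gaussian [9] and to complete their covariance to the identity [17]. Unlike a signer, however, a network has no fresh randomness. Its coefficients are determined by the input and by the same weights that they should hide.

From now on $d$ is sufficiently large, and $\mathbb T=\mathbb R/\mathbb Z$. *Almost always* means except with probability $2^{-\Omega(d)}$. For measures, $\approx$ means total variation distance $2^{-\Omega(d)}$. We will only ever add up $\mathrm{poly}(d)$ such errors per example.

### 3.1 Construction

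We first choose a periodic function whose slope looks Gaussian and looks independent of its value.

**Lemma 1.** *Let $m=2d$. There are a number $P\in[4,4m^{3/2}]$ and a continuous, 1-periodic, piecewise linear $\phi:\mathbb R\to[-1,1]$, with $\phi(0)=0$ and $O(d^2)$ pieces per period, such that $\theta:=\phi'/P$ satisfies $|\theta|\le2\sqrt m$. Moreover, for $u$ uniform in $\mathbb T$:*

*(a) $\mathbb E[\theta(u)^\mu\phi(u)^\nu]=\mathbb E[g^\mu]\,\mathbb E[U^\nu]$ for all $0\le\mu,\nu\le m$, where $g\sim N(0,1)$ and $U$ is uniform in $[-1,1]$.*

*(b) $\phi(u)$ has density at least $1/(4m^2)$ on $[-1,1]$.*

The proof is given in Appendix B. Set $\epsilon=d^{-7}$, and define $\eta\in[\epsilon^2/2,\epsilon^2]$ by $1-\eta d=\sqrt{1-\epsilon^2d}$. Then, for every $s\in\{\pm1\}^d$,
$$(I-\eta ss^\top)^2=I-\epsilon^2ss^\top .\tag{1}$$
Let $K=\lceil 2d/\eta\rceil$. Draw independent uniform *keys* $s_1,\dots,s_K\in\{\pm1\}^d$, and put
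$$A_1=I,\qquad A_{j+1}=A_j(I-\eta s_js_j^\top),\qquad r_j=(1-\eta)^{j-1},\qquad B_j=A_j/r_j .$$
Call the keys *good* if $\|B_j-I\|\le1/2$ for all $j\le K+1$.

**Lemma 2.** *The keys are almost always good. In that case, the singular values of $A_{K+1}$ lie in $[2^{-4d-1},2^{-2d+1}]$.*

This is also proved in Appendix B. With $\alpha_j=\epsilon r_j/(dP)$, define
$$f_j(x)=\alpha_j\,\phi\big(d\langle B_js_j,x\rangle\big),\qquad f^*=\sum_{j=1}^Kf_j .$$
The amplitudes are chosen so that
$$\nabla f_j(x)=\epsilon\,\theta\big(d\langle B_js_j,x\rangle\big)\,A_js_j .\tag{2}$$

### 3.2 Analysis

We replace the terms of $f^*$ by noise one at a time, starting with the smallest. Let $M=\lfloor1/(2\epsilon^2)\rfloor$ and
$$Y_j=\sum_{i=j}^{K+M}\alpha_i\,\phi(u_i),$$
where the $u_i\in\mathbb T$ are independent and uniform. For $1\le j\le K+1$, let $H_j$ be the law of
$$\Big(x,\ \ \sum_{i<j}\nabla f_i(x)+A_jg,\ \ \sum_{i<j}f_i(x)+Y_j\Big),$$
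where $x$, $g\sim N(0,I_d)$ and $Y_j$ are independent.

Thus $H_{K+1}$ gives the gradient and the value of $f^*$ with exponentially small noise. At the other end, $H_1$ involves no keys, and its three components are independent. The following notion describes a single step between them.

**Definition.** A key $s$ *links* a law $D^-$ to a law $D^+$ if there is a randomized procedure of polynomial size, not depending on $s$, that maps $(a,t)\in\mathbb T^d\times\mathbb T$ to either a sample or a rejection, with the following properties.

1. If $a$ is uniform and $t=\langle s,a\rangle$, the sub-probability law of the accepted output is $\approx\frac12D^+$.
2. If $(a,t)$ is uniform, that law is $\approx\frac12D^-$.
3. In both cases, moving $t$ by at most $\beta$, independently of the procedure's coins, changes the output with probability at most $\mathrm{poly}(d)\,\beta$.

**Lemma 3.** *For good keys and every $j\le K$, the key $s_j$ links $H_j$ to $H_{j+1}$. The procedure uses only the keys $s_1,\dots,s_{j-1}$.*

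The proof is given in Appendix A.1, and its idea is as follows. By (1), the slope of $f_j$ supplies exactly the variance that is missing from the noise $A_{j+1}g$. We may therefore draw the noisy gradient first, without knowing $s_j$, and draw $x$ afterwards.

The conditional density of $x$ depends on $s_j$ nonlinearly. However, since $\epsilon$ is small, it equals a constant plus a sum of cosines with small total coefficient. Each cosine can be produced by shifting and dividing an LWE sample.

Shifting a sample is the device used by Applebaum, Cash, Peikert and Sahai [1] to encrypt *linear* functions of the key. Mixing such shifts lets us handle a weak nonlinear dependence. The construction has many terms so that the dependence is weak at every step.

## 4 Flat Activations as a Source of Noise

It remains to generate the noise in $H_{K+1}$. It must be added to the gradient as well as to the value, and the neurons that generate it must not leak their own weights. We use the identity
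$$|z+\Delta|-|z|=\mathrm{sign}(z)\,\Delta\qquad\text{whenever }|z|>|\Delta| .\tag{3}$$
If $z$ and $\Delta$ are affine in $x$ and $\Delta$ is exponentially small, then (3) almost always applies. The gradient is then $\pm\nabla\Delta$, whose direction is unrelated to the weights of $z$.

Since $|z|=[z]_++[-z]_+$, we may build our networks from absolute values. Let $\mathcal G=2^{-16d}\mathbb Z$, and identify $(G,G_0)\in\mathbb R^d\times\mathbb R$ with the affine function $\langle G,\cdot\rangle+G_0$.

### 4.1 Construction

If the keys are not good, we take $f=0$. Otherwise, we proceed in three steps.

**Rounding.** Replace $\phi$ by zero outside $[-d^3,d^3]$. The result equals $\frac12\sum_\tau\delta_\tau|u-\tau|$, where $\delta_\tau$ is its change of slope at $\tau$. This turns $f^*$ into a sum of $\mathrm{poly}(d)$ terms $v|\langle w,x\rangle+b|$. Round all their parameters to multiples of $2^{-8d}$, and call the result $\hat f$. Every linear piece of $\hat f$ lies in $\mathcal G^{d+1}$.

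**A noise distribution.** Let $A=A_{K+1}$. Consider the following independent random vectors in $\mathcal G^{d+1}$, whose number we denote by $J=O(d^2)$.

- For $i\le d$ and $0\le l<8d$, the vector $\xi_{il}\cdot(\bar a_{il},0)$. Here $\bar a_{il}$ is $2^{l-8d}d^{-1/2}Ae_i$ rounded to $\mathcal G^d$. The integer $\xi_{il}\in[-d,d]$ has probability proportional to $\exp(-\xi_{il}^2/(6d))$.
- For $i\le d$ and $6d<l\le16d$, a fair bit times $(2^{-l}e_i,0)$.
- For $d<l\le16d$, a fair bit times $(0,2^{-l})$.

The first group approximates $Ag$ by combining narrow discrete Gaussians, as in [15]. The other two fill in the low-order digits.

Write the $n$-th vector as $L_n(u)$, where $u$ is uniform in $\mathbb T$ and $L_n$ is a 1-periodic step function with $O(d)$ steps per period. We round the step locations to $\mathcal G$, which changes each law by $2^{-\Omega(d)}$.

**Generating the noise.** Draw further independent keys $s_{K+1},\dots,s_{K+J}$, and let $z_n(x)=d\langle s_{K+n},x\rangle$. Replace $L_n$ by zero outside $[-d^3,d^3]$, and let $\Delta_{n,\tau}$ be its jump at $\tau$, viewed as an affine function. Define
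$$f(x)=\hat f(x)+\frac12\sum_{n=1}^J\sum_\tau\Big(|z_n(x)-\tau+\Delta_{n,\tau}(x)|-|z_n(x)-\tau|\Big).\tag{4}$$

By Lemma 1(a), $Y_1$ has mean zero and variance $\frac13\sum_i\alpha_i^2\in[1/\mathrm{poly}(d),1]$. Let $\Lambda$ be the power of two for which $\Lambda Y_1$ has variance in $[1,4)$. We define $\mathcal H_d$ as the law of $\Lambda f$.

### 4.2 Analysis

Let $(\hat G,\hat G_0)$ be the linear piece of $\hat f$ at $x$. For $0\le n\le J$, let $E_n$ be the law of
$$\Big(x,\ \ (\hat G,\hat G_0)+\sum_{i\le n}L_i(z_i(x))+\sum_{i>n}L_i(u_i)\Big),$$
where the $u_i$ are fresh and uniform, and the $L_i$ are the periodic functions.

To compare these laws with those of Section 3, define the randomized map
$$\Pi(x,G,y)=\big(x,\ \lfloor G\rfloor,\ \lfloor y-\langle G,x\rangle+V_0\rfloor\big).$$
Here $\lfloor\cdot\rfloor$ rounds down to $\mathcal G$, and $V_0$ is uniform in $[0,2^{-d})$. The map uses no keys.

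**Lemma 4.** *For good keys, the following hold.*

*(a) The law of $x$ together with the linear piece of $f$ at $x$ is $\approx E_J$.*

*(b) The key $s_{K+n}$ links $E_{n-1}$ to $E_n$, by a procedure that uses only earlier keys.*

*(c) $E_0\approx\Pi(H_{K+1})$.*

The proof is given in Appendix A.2. Part (b) is the rounding argument of Banerjee, Peikert and Rosen [2]. Part (c) is where exact labels come from. It turns a noisy sample into a linear piece on the grid, and this piece determines every digit of the label.

## 5 Summary

For one-hidden-layer networks with Gaussian inputs, the failure of gradient-based learning cannot be repaired by changing the loss. Under LWE, it cannot be repaired by changing the algorithm either, even when the labels are exact. The hard targets are sums of linear-periodic functions, plus a correction that is almost always exponentially small.

Our networks use biases, and they contain pairs of almost identical neurons. The proof therefore does not cover bias-free networks, or networks whose neurons are well separated. We have not tried to optimize the polynomial that bounds their size.

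## A Proofs

We use the following consequence of Poisson summation. For $\sigma^2\ge d/2$, uniformly in $v\in\mathbb R$,
$$\sum_{n\in\mathbb Z}e^{-(n-v)^2/(2\sigma^2)}=\sqrt{2\pi}\,\sigma\,\big(1\pm2^{-\Omega(d)}\big).\tag{5}$$

### A.1 Proof of Lemma 3

Write $s=s_j$ and $\zeta=d^{-4}$.

**Step 1: the noise in the value has a Gaussian part.** By Lemma 1(b), the law of $\phi(u)$ is a mixture that gives weight $d^{-3}$ to $N(0,1/d)$ conditioned on $[-1,1]$. Dropping the conditioning changes this component by $2^{-\Omega(d)}$.

Consider the terms $i=j+1,\dots,j+M$ of $Y_{j+1}$. They satisfy $\alpha_i\ge\alpha_j/2$. Since $M\ge d^{14}/3$, almost always at least $d^{11}/6$ of them choose the Gaussian component. Given these choices, their total variance is at least $\alpha_j^2d^{10}/24\ge(\alpha_j/\zeta)^2$. Hence, in law,
$$Y_{j+1}\approx(\alpha_j/\zeta)\,g_0+Y',$$
where $g_0\sim N(0,1)$, and $Y'$ is independent of $g_0$ and can be sampled efficiently without any keys.

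Now consider the triple
$$\Big(x,\ \ \sum_{i<j}\nabla f_i(x)+A_jz,\ \ \sum_{i<j}f_i(x)+\frac{\alpha_j}{\zeta}z_0+Y'\Big).\tag{6}$$
By (2), its law is $\approx H_{j+1}$ if
$$z=\epsilon\theta(u)s+(I-\eta ss^\top)g,\qquad z_0=\zeta\phi(u)+g_0,\qquad u=\langle s,dB_j^\top x\rangle .\tag{7}$$
Its law is $\approx H_j$ if $z\sim N(0,I_d)$ and $z_0=\zeta\phi(u)+g_0$, with a fresh uniform $u$. It therefore suffices to generate $(x,z,z_0)$ in these two cases.

**Step 2: the density.** Let $\mathrm{He}_\mu(w)=\mathbb E(w+\sqrt{-1}\,g_0)^\mu=\sum_nh_{\mu n}w^n$ be the Hermite polynomials. By Minkowski's inequality,
$$\sum_n|h_{\mu n}|\,|w|^n\le(|w|+\sqrt\mu)^\mu .\tag{8}$$
Fix $u$. By (1) and Mehler's formula, the density of $(z,z_0)$ in (7) with respect to $N(0,I_{d+1})$ is
$$R=\Big(\sum_{\mu\ge0}\frac{(\epsilon\sqrt d)^\mu}{\mu!}\mathrm{He}_\mu(\theta(u))\,\mathrm{He}_\mu\Big(\frac{\langle s,z\rangle}{\sqrt d}\Big)\Big)\Big(\sum_{\nu\ge0}\frac{(\zeta\phi(u))^\nu}{\nu!}\mathrm{He}_\nu(z_0)\Big).$$

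Truncate both sums at $m$. For $\mu>m$, (8) gives $\mathrm{He}_\mu(\theta)^2\le(9\mu)^\mu\le25^\mu\mu!$. By orthogonality, the squared $L_2$ norms of the two tails are at most $\sum_{\mu>m}(25\epsilon^2d)^\mu$ and $\sum_{\nu>m}\zeta^{2\nu}$. The two factors depend on independent variables, so truncation changes $R$ by $2^{-\Omega(d)}$ in $L_1$.

We also restrict to the box $\|(z,z_0)\|_\infty\le\sqrt d$. In both cases of Step 1, the pair $(z,z_0)$ almost always lies in this box.

**Step 3: a mixture of cosines.** The truncated density depends on $u$ through the functions $\psi_{\mu\nu}(u)=\mathrm{He}_\mu(\theta(u))\phi(u)^\nu$. By Lemma 1(a), these have mean zero whenever $\mu\ge1$. The average of the truncated density over $u$ is therefore
$$R_0(z_0)=\sum_{\nu\le m}\frac{\zeta^\nu\,\mathbb E[\phi(u)^\nu]}{\nu!}\mathrm{He}_\nu(z_0),$$
which *does not depend on $s$*. On the box, (8) gives $|\mathrm{He}_\nu(z_0)|\le(3\sqrt d)^\nu$, so $|R_0-1|\le1/4$. Up to an $L_1$ error of $2^{-\Omega(d)}$, $R_0$ is the density of $(z,z_0)$ in the second case of Step 1.

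The total variation of $\psi_{\mu\nu}$ on $\mathbb T$ is at most $V_\mu=Cd^2(3\sqrt m)^\mu$, for an absolute constant $C$. Hence its nonconstant Fourier terms have the form $e_l\cos(2\pi lu+\vartheta_l)$ with $|e_l|\le V_\mu/l$. We keep the frequencies $l\le2^d$, at an $L_2$ cost of at most $V_\mu2^{-d/2}$.

Next, expand $\mathrm{He}_\mu(\langle s,z\rangle/\sqrt d)$ into the monomials
$$h_{\mu n}\,d^{-n/2}\,z_{i_1}\cdots z_{i_n}\,s_{i_1}\cdots s_{i_n}.$$
By (8), on the box their coefficients have total absolute value at most $(2d)^\mu$. Each product $s_{i_1}\cdots s_{i_n}$ is a parity $\chi_S(s)=\prod_{i\in S}s_i$.

The nonconstant part of the density is now a linear combination of terms $\chi_S(s)\cos(2\pi lu+\vartheta)$, with coefficients that do not depend on $s$. The terms are indexed by $\omega=(\mu,\nu,n,i_1,\dots,i_n,l)$. Define the *weight* of a term as the absolute value of its coefficient, with $V_\mu/l$ in place of $|e_l|$. The total weight is at most
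$$O(d^3)\sum_{(\mu,\nu)\ne(0,0)}\big(\epsilon\sqrt d\cdot3\sqrt m\cdot2d\big)^\mu\big(3\zeta\sqrt d\big)^\nu=O(d^{-1/2})\le\frac14 .$$
The same sum shows that the discarded frequencies cost $2^{-\Omega(d)}$ in $L_1$.

Draw $\omega$ with probability proportional to its weight. This takes polynomial time. Indeed, given $(\mu,\nu,n)$, the indices $i_1,\dots,i_n$ are independent with probabilities proportional to $|z_i|$, and $l$ has probability proportional to $1/l$.

We have shown that, up to an $L_1$ error of $2^{-\Omega(d)}$ over $(u,z,z_0)$,
$$R=R_0(z_0)+\mathbb E_\omega\big[\lambda\,\chi_S(s)\cos(2\pi lu+\vartheta)\big]\tag{9}$$
on the box. Here $|\lambda|\le1/4$, and $\lambda,S,l,\vartheta$ are efficiently computable from $\omega,z,z_0$.

**Step 4: the procedure.** On input $(a,t)$, proceed as follows.

1. Draw $(z,z_0)\sim N(0,I_{d+1})$, and reject if it lies outside the box. Otherwise draw $\omega$.
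2. Choose $a'\in\mathbb T^d$ uniformly among the solutions of $la'+\frac14\mathbf 1_S=a$.
3. Accept with probability $\frac12\big(R_0(z_0)+\lambda\cos(2\pi t+\vartheta-\pi|S|/2)\big)$, which lies in $[1/4,3/4]$.
4. Use Lemma 5 to draw $x$ with $dB_j^\top x=a'$ modulo 1, and output (6).

Since $a$ is uniform, $a'$ is uniform and independent of $(z,z_0,\omega)$.

Suppose that $t=\langle s,a\rangle$, and let $u=\langle s,a'\rangle$. Then, modulo $2\pi$,
$$2\pi t-\frac{\pi|S|}2=2\pi lu+\frac\pi2\sum_{i\in S}(s_i-1).$$
The cosine in the acceptance probability thus equals $\chi_S(s)\cos(2\pi lu+\vartheta)$. By (9), the accepted triples $(a',z,z_0)$ have density $R/2$, up to an exponentially small error. This gives $\frac12H_{j+1}$.

If instead $t$ is uniform and independent, the cosine averages to zero. The density is then $R_0/2$, which gives $\frac12H_j$.

Finally, $t$ enters only through the acceptance probability, which is 1-Lipschitz in $t$. ∎

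### A.2 Proof of Lemma 4

**(a)** Almost always $\|x\|\le d$ and every $|z_n(x)|<d^3$. In that case $|\Delta_{n,\tau}(x)|\le\mathrm{poly}(d)2^{-d}$. Since $z_n(x)$ has bounded density, almost always $|z_n(x)-\tau|>|\Delta_{n,\tau}(x)|$ for all $n$ and $\tau$.

The jumps of each truncated $L_n$ sum to zero. Hence, by (3), in a neighborhood of $x$ the $n$-th summand of (4) is the affine function
$$\frac12\sum_\tau\mathrm{sign}(z_n(x)-\tau)\,\Delta_{n,\tau}=\sum_{\tau<z_n(x)}\Delta_{n,\tau}=L_n(z_n(x)).$$

**(b)** On input $(a,t)$, reject with probability $1/2$. Otherwise use Lemma 5 to draw $x$ with $dx=a$ modulo 1. Form the sample defining $E_n$, with $L_n(t)$ as its $n$-th term.

If $t=\langle s_{K+n},a\rangle$, then $t=z_n(x)$ modulo 1, and we obtain $E_n$. If $t$ is independent, we obtain $E_{n-1}$. In both cases $t$ is uniform, so it lies within $\beta$ of a step of $L_n$ with probability $O(d\beta)$.

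**(c)** Let $\xi$ be distributed like the $\xi_{il}$. Removing its restriction to $[-d,d]$ changes its law by $2^{-\Omega(d)}$. The density of $\xi+N(0,d)$ at $v$ is then proportional to
$$\sum_{n\in\mathbb Z}e^{-n^2/(6d)-(v-n)^2/(2d)}=e^{-v^2/(8d)}\sum_{n\in\mathbb Z}e^{-2(n-3v/4)^2/(3d)} .$$
By (5), $\xi+N(0,d)\approx N(0,4d)$. Rescaling and iterating gives
$$N(0,d)+\sum_{l<8d}2^l\xi_{il}\approx N(0,4^{8d}d).$$
Hence $W=\sum_{i,l}\xi_{il}\bar a_{il}$ can be coupled with $g\sim N(0,I_d)$ so that almost always $\|W-Ag\|\le\mathrm{poly}(d)2^{-8d}$.

Let $(G^*,G_0^*)$ be the linear piece of $f^*$ at $x$. Almost always $\|x\|\le d$, the truncation of $\phi$ has no effect at $x$, and rounding changes the sign of no term $\langle w,x\rangle+b$. Fix such an $x$. Then $(\hat G,\hat G_0)$ is within $\mathrm{poly}(d)2^{-8d}$ of $(G^*,G^*_0)$.

The fair bits add up to $\lfloor(V,V_0)\rfloor$, where $V$ is uniform in $[0,2^{-6d})^d$ and $V_0$ is uniform in $[0,2^{-d})$. All other summands lie on the grid. So the linear piece in $E_0$ is the rounding of
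$$(\hat G+W+V,\ \ \hat G_0+V_0).$$
We now make three changes, each of which moves the law by $2^{-\Omega(d)}$.

1. Replace $\hat G+W$ by $G^*+Ag$. This shifts $V$ by at most $\mathrm{poly}(d)2^{-8d}$.
2. Delete $V$. This shifts $Ag$ by at most $\sqrt d\,2^{-6d}$, while the singular values of $A$ are at least $2^{-4d-1}$.
3. Replace $\hat G_0$ by $G_0^*+Y_{K+1}-\langle Ag,x\rangle$. This almost always shifts $V_0$ by at most $\mathrm{poly}(d)2^{-2d}$.

With $G=G^*+Ag$ and $y=f^*(x)+Y_{K+1}$, the resulting pair is $(G,\ y-\langle G,x\rangle+V_0)$. Rounding it gives $\Pi(H_{K+1})$. ∎

### A.3 Proof of Theorem 1

Consider the sequence
$$\Pi(H_1),\ \dots,\ \Pi(H_{K+1}),\ E_1,\ \dots,\ E_J .$$
Multiply the linear pieces by $\Lambda$, and call the resulting laws $D_0,\dots,D_{K+J}$. The law $D_j$ depends only on $s_1,\dots,s_j$. For good keys, Lemmas 3 and 4 show that $s_j$ links $D_{j-1}$ to $D_j$.

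A sample $(x,G,G_0)$ determines the label $y=\langle G,x\rangle+G_0$. For good keys, $D_{K+J}$ is $\approx$ the law of a true example together with its linear piece. Under $D_0$, almost always
$$|y-\Lambda Y_1|\le\mathrm{poly}(d)\,2^{-d},\tag{10}$$
where $Y_1$ is independent of $x$. From here on, $f$ denotes the scaled target.

We claim that, uniformly over all $Q$ with values in a unit ball,
$$\mathbb E_f\big\|\mathbb E_xQ(x,f(x))-\mathbb E_{D_0}Q\big\|=2^{-\Omega(d)}.\tag{11}$$
Bad keys are exponentially rare, so it suffices to bound the effect of one link.

Fix $s_1,\dots,s_{j-1}$. Let $\Psi(a,t)$ be twice the expected value of $Q$ on the output of the $j$-th procedure, counting a rejection as zero. Then $\|\Psi\|\le2$. Partition $\mathbb T$ into $N=2^{\lfloor d/4\rfloor}$ equal intervals $I_l$, with left endpoints $t_l$. By the three properties of a link, $\mathbb E_{D_j}Q-\mathbb E_{D_{j-1}}Q$ equals, up to $2^{-\Omega(d)}$,
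$$\sum_{l=1}^N\mathbb E_a\Big[\Psi(a,t_l)\Big(\mathbf 1\{\langle s_j,a\rangle\in I_l\}-\frac1N\Big)\Big].$$

If $s\ne\pm s'$, the pair $(\langle s,a\rangle,\langle s',a\rangle)$ is uniform in $\mathbb T^2$. So for each $l$, the centered indicators form two orthogonal families, according to the first coordinate of $s_j$.

As in [19], we apply Bessel's inequality to each coordinate of $\Psi$. The mean square of each summand over $s_j$ is then at most $8\cdot2^{-d}$. The sum therefore has expected norm at most $N\sqrt{8\cdot2^{-d}}$, which proves (11).

Part 2 follows immediately, since the norm in (11) is at most 2.

For the other parts, choose $\rho=\mathrm{poly}(d)$ that bounds $|\Lambda Y_1|+1$, and also bounds $|f(x)|$ for $\|x\|\le d$. Let a bar denote clipping to $[-\rho,\rho]$. The region $\|x\|>d$ contributes $2^{-\Omega(d)}$ to $\mathbb Ef^2$. Part 1 thus follows from (10), from (11) with $Q=\bar y^2/\rho^2$, and from Markov's inequality.

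For any hypothesis $h$ and $\|x\|\le d$, we have $f^2-(h-f)^2\le f^2-(\bar h-f)^2\le2\bar h\bar f$. Together with (10) and $\mathbb EY_1=0$, this gives
$$\mathbb Ef^2-\mathbb E(h-f)^2\le2\,\mathbb E[\bar h\bar f]+2^{-\Omega(d)},\qquad\big|\mathbb E_{D_0}[\bar h(x)\bar y]\big|=2^{-\Omega(d)}.\tag{12}$$

Now fix the coins of an SQ learner, and answer each query $Q$ with $\mathbb E_{D_0}Q$. The queries and the output $h$ then do not depend on $f$. Let $c_0>0$ be such that the errors in (11) and (12) are at most $2^{-c_0d}$.

By (11), all the answers are legal except with probability $2^{-(c_0-2c)d}$. By (12), and (11) with $Q=\bar h(x)\bar y/\rho^2$, the hypothesis gains $2^{-cd}$ with probability at most $\mathrm{poly}(d)2^{-(c_0-c)d}$. For $c\le c_0/5$, these two probabilities add up to less than $2^{-cd}$. This proves Part 3. ∎

### A.4 Proof of Theorem 2

**A test.** We first turn the learner into a test on finite strings. The test receives samples $(\tilde x,G,G_0)$, where $\tilde x$ is $x$ rounded down to multiples of $2^{-d}$.

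It draws the remaining digits of each input on demand, from the Gaussian law conditioned on $\tilde x$. It gives the learner this input, the label $\langle G,x\rangle+G_0$, and the gradient $G$, to any requested precision. It then estimates $\mathbb E[\bar h(x)\bar y]$ from $\mathrm{poly}(d,1/\gamma)$ fresh samples, and accepts if the estimate exceeds $\gamma/4$.

The target has $\mathrm{poly}(d)$ hyperplanes, and the cube of side $2^{-d}$ containing $x$ almost always meets none of them. So under $D_{K+J}$ with good keys, each example given to the learner is $\approx$ a true example, *with all its digits*. Under $D_0$, redrawing the digits preserves (10).

Let $N=\mathrm{poly}(d,T,1/\gamma)$ bound the number of samples used. We may assume that $\gamma$ is much larger than the errors in (12), since otherwise the claimed bound is trivial. By (12) and Hoeffding's inequality, the test accepts $D_{K+J}$ with probability at least $\gamma-N2^{-\Omega(d)}$, on average over the keys. It accepts $D_0$ with probability at most $N2^{-\Omega(d)}$.

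Hence, for some $j$, the test distinguishes $D_j$ from $D_{j-1}$ with advantage at least
$$\frac{\gamma}{K+J}-N2^{-\Omega(d)}.$$

**The reduction.** Given an LWE sample, add independent uniform numbers in $[0,1)$ to its $d+1$ coordinates and divide by $q$. This gives a pair $(a,t)\in\mathbb T^d\times\mathbb T$. For a uniform sample, $(a,t)$ is uniform. For a sample with secret $s$, the vector $a$ is uniform and $t$ lies within $\beta$ of $\langle s,a\rangle$.

Draw $s_1,\dots,s_{j-1}$, and let the LWE secret play the role of $s_j$. Feed the pairs to the $j$-th procedure, allowing $d$ attempts for each sample, and run the test on the accepted outputs.

By the definition of a link, the test sees samples from $D_{j-1}$ in the uniform case, and from $D_j$ in the other case. The total error is at most $N\,\mathrm{poly}(d)(\beta+2^{-\Omega(d)})$. This gives the stated advantage.

**Precision.** The procedures sample from explicit densities and evaluate explicit piecewise smooth functions, with derivatives at most $2^{\mathrm{poly}(d)}$. Only the finite string $(\tilde x,G,G_0)$ is passed to the test. Computing with sufficiently many, but $\mathrm{poly}(d)$, digits changes this string with probability $2^{-\Omega(d)}$. The description of $\phi$ to that precision is built into the circuit. ∎

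## B Technical Lemmas

**Proof of Lemma 1.** We begin with a classical fact from Markov's moment problem. For every $\lambda\in[0,1]$, there is a union $F\subseteq[-1,1]$ of at most $m+1$ intervals such that
$$\int_Fv^\nu\,dv=\lambda\int_{-1}^1v^\nu\,dv\qquad(0\le\nu\le m).\tag{13}$$

To see this, consider the vectors of moments of orders $0,\dots,m+1$ of all measurable $p:[-1,1]\to[0,1]$. They form a compact convex set. Among the functions whose moments up to order $m$ equal those of the constant $\lambda$, choose $p$ with the largest last moment. Its moment vector lies on the boundary. So $p$ maximizes $\int p\,\pi$, for some nonzero polynomial $\pi$ of degree at most $m+1$. Hence $p=\mathbf 1\{\pi>0\}$ almost everywhere, which proves (13).

Next, take the $m$-point Gauss–Hermite quadrature for $N(0,1)$. It is exact up to degree $2m-1$. Since $m$ is even, its nodes are pairs $\pm\sigma_i$ with $0<\sigma_i\le2\sqrt m$. Let $p_i$ be the total mass of the $i$-th pair.

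Let $\kappa=\max_ip_i\sigma_i$, attained at $i=1$. From $\sum_ip_i\sigma_i^2=1$ we get $m^{-3/2}\le\kappa\le1$ and $p_1\ge1/(2m^2)$. Let $F_i$ satisfy (13) with $\lambda=p_i\sigma_i/\kappa$, where $F_1=[-1,1]$.

We now build a closed path. It rises from $-1$ to $1$ with slope $\sigma_1$, and returns with slope $-\sigma_1$. For each $i\ne1$ and each interval of $F_i$, we insert an excursion at the moment the main ascent reaches the lower end of that interval. The excursion goes to the upper end with slope $\sigma_i$, and comes back with slope $-\sigma_i$.

The path has $O(m^2)$ pieces. For $\mu,\nu\le m$, the integral along it of $(\text{slope})^\mu(\text{value})^\nu$ is
$$\sum_i\frac{\sigma_i^\mu+(-\sigma_i)^\mu}{\sigma_i}\int_{F_i}v^\nu\,dv=\frac4\kappa\,\mathbb E[g^\mu]\,\mathbb E[U^\nu].$$
In particular, its duration is $P=4/\kappa$. Rescale time so that the period is 1, and start at a zero of the path. This defines $\phi$ and proves (a).

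The main ascent and descent take a fraction $p_1$ of the time, and during them the value is uniform in $[-1,1]$. This proves (b). ∎

**Proof of Lemma 2.** We have
$$B_{j+1}-B_j=\frac{\eta}{1-\eta}\,B_j(I-s_js_j^\top),$$
so $(B_j)$ is a martingale. Stop it the first time an entry of $B_j-I$ exceeds $1/(2d)$ in absolute value. Before that time, $\|B_j-I\|\le1/2$ and each increment has norm at most $3\eta d$.

Since $K\le3d/\eta$, Azuma's inequality bounds the probability of stopping by $2d^2\exp(-1/(216\,\eta d^5))$. This is exponentially small, because $\eta\le d^{-14}$. The claim on singular values follows from $2^{-4d}\le(1-\eta)^K\le2^{-2d}$. ∎

The last lemma passes from uniform to Gaussian inputs, in the manner of [11].

**Lemma 5.** *Let $\|B-I\|\le1/2$. Given $a\in\mathbb T^d$, one can efficiently draw $x\in\mathbb R^d$ with $dB^\top x=a$ modulo 1, such that for uniform $a$ the law of $x$ is $\approx N(0,I_d)$.*

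**Proof.** For Gaussian $x$, the vector $dB^\top x$ has covariance $d^2B^\top B\succeq dI$. Write it as a sum of independent Gaussian vectors $X+X'$, with $X\sim N(0,dI)$. By (5), $X$ modulo 1 is $\approx$ uniform.

Draw $X'$, and then draw each coordinate of $X$ conditioned on $X=a-X'$ modulo 1. Return $x=(dB^\top)^{-1}(X+X')$. For uniform $a$, the residue $a-X'$ is uniform and independent of $X'$. So the law of $(X,X')$ is $\approx$ the intended one. ∎
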